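# Heavy Tails in the Conical Algorithm for Optimizing over Efficient Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thoai's conical algorithm, with a bisection scheme fixed in advance, for minimizing an affine function over the efficient set of $k$ concave criteria on a compact convex set. The data are normalized, and each criterion is perturbed by a multiple of the objective drawn uniformly from an interval of length $\sigma$. Let the bisection be shape-regular, let $k\ge3$, and let $\sigma,\varepsilon$ be small. Then the largest probability, over all instances, that more than $\tau$ iterations are needed to bring the lower bound within $\varepsilon$ of the optimum has the exact order $\min\{1,\sigma^{-2}\varepsilon^{-3}\tau^{-2/(k-2)}\}$. For $k\le3$, the expected number of iterations until termination is bounded independently of the feasible set and its dimension. For every $k\ge4$ it is infinite on some linear problems with $k+1$ variables.

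**Key words:** Multiple objective programming, Optimizing over efficient sets, Conical algorithm, Smoothed analysis, Heavy tails

## 1. Introduction

Consider the multiple objective programming problem

$$\max\ c_i(x)\ (i=1,\dots,k),\quad\text{s.t. } x\in X, \tag{MOP}$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, and the $c_i$ are continuous and concave. Its efficient set $E_X$ consists of those $x\in X$ for which $y\in X$, $c(y)\ge c(x)$ implies $c(y)=c(x)$. Given an affine function $f$, we are interested in

$$f^*=\inf\{f(x):x\in E_X\}. \tag{P}$$

This nonconvex problem goes back to Philip [12]; see also [3]. Extending [9], Thoai [18] treated it by branch and bound over cones in the outcome space $\mathbb R^k$, and proved convergence without a rate.

His experiments on random linear problems [18, Table 1] show a curious pattern. The average iteration counts lie between 23 and 50 for $k=2$, and between 82 and 426 for $k=3$, with little dependence on the size of the problem. For $k=4$ they jump between 0 and 7481. This suggests a question: *for random criteria, is the mean number of iterations bounded independently of $X$, and does the mean exist at all?*

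We answer this question in a smoothed model. An arbitrary normalized instance is given, and each criterion is perturbed by a random multiple of $f$ from an interval of length $\sigma$. Let $N$ be the number of iterations until termination with tolerance $\varepsilon$, and let $N_0\le N$ be the number until the lower bound reaches $f^*-\varepsilon$. For a shape-regular bisection scheme fixed in advance, and for small $\sigma,\varepsilon$, we prove the following.

* For $k\ge3$ and $\tau\ge1$, up to factors depending only on $k$ and the scheme,
$$\sup_{\text{instances}}\mathbb P(N_0>\tau)\ \asymp\ \min\{1,\ \sigma^{-2}\varepsilon^{-3}\tau^{-2/(k-2)}\}. \tag{1}$$
In particular, for $k=3$ the worst mean of $N_0$ has order $\sigma^{-1}\varepsilon^{-3/2}$.
* For $k\le3$, the mean of $N$ is bounded independently of $X$ and $n$.
* For $k\ge4$, the algorithm terminates almost surely and the worst tail of $N$ again has exponent $2/(k-2)$. There are linear instances with $\mathbb EN=\infty$.

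The lower bounds hold for every exhaustive bisection scheme fixed in advance, including longest-edge bisection. Our model is not the generator used in [18], so the table serves as motivation only.

Rates are known for approximating a convex outcome set [1, 4, 15]. They do not bound $N$, because outcomes arbitrarily close to the efficient frontier can have objective values far below $f^*$. In the worst case, the related bilevel linear program is NP-hard even with one upper-level variable [17]. Smoothed analysis is due to Spielman and Teng [16], and the idea of showing that a perturbation creates a gap around the optimum is familiar from Beier and Vöcking [2]. For binary multiobjective problems, every moment of the smoothed number of efficient points is polynomially bounded [13], in contrast with what happens here. Branch and bound on random and perturbed integer programs is analysed in [5, 6], and heavy tails in backtracking search were observed in [8]. We know of no earlier result on the distribution of the running time of the conical algorithm.

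Section 2 describes the algorithm and the model, and Section 3 collects estimates for concave functions. Sections 4 and 5 bound $N_0$ and $N$, respectively. Section 6 constructs the linear instances.

## 2. The algorithm and the random model

We write $e=(1,\dots,1)$, $e^i$ for the unit vectors, $|\cdot|$ for the $\ell_1$-norm, $\|\cdot\|$ for the maximum norm, and $\Sigma=\{\lambda\in\mathbb R^k_+:e\cdot\lambda=1\}$. Cubes are parallel to the axes. Throughout, $k\ge2$ and $\sigma,\varepsilon\in(0,1]$.

### 2.1. INSTANCES

An *instance* consists of a nonempty compact convex set $X$ of any dimension, continuous concave functions $b_i:X\to[2,4]$, an affine function $f:X\to[-1,1]$, and a cube $Q\subset[-1,1]^k$ of side $\sigma$. The ranges of $b$ and $f$ are normalizations. The criteria are

$$c(x)=b(x)+f(x)\,a,\qquad a\text{ uniformly distributed in }Q.$$

The instance is *linear* if $X$ is a polytope and $b$ is affine.

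Put $G=c(X)-\mathbb R^k_+$. Since $1\le c_i\le5$, the origin is interior to $G$ and is an admissible apex for the cones of [18].

### 2.2. CONICAL PARTITION

A *bisection scheme* is an infinite binary tree of simplices with root $\Sigma$, in which each simplex is halved through the midpoint of one of its edges. It does not depend on the instance or on $a$. Each simplex $S$ of the tree spans a cone $K(S)$ with apex $0$.

The scheme is *exhaustive* if diameters tend to zero along every branch. It is *regular* if, for some constant $\Gamma$, all simplices of level $l$ have diameter at most $\Gamma2^{-l/(k-1)}$. Longest-edge bisection is always exhaustive [19] and is regular for $k\le3$ [14]. Maubach's bisection [11] is regular for every $k$.

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $k$ and, in Sections 3–5, on $\Gamma$.

### 2.3. BOUNDS AND ITERATION COUNTS

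Let the edges of a cone $K$ meet $\partial G$ in $v^1,\dots,v^k$, and let $T(K)=\operatorname{conv}\{v^1,\dots,v^k\}$. The lower bound of [18, Proposition 5] is

$$\mu(K)=\min\{f(x):x\in X,\ c(x)=\theta z,\ z\in T(K),\ \theta\ge1\}. \tag{2}$$

It does not decrease on passing to a subcone [18, Remark 2].

Together with $v^i$, the algorithm computes $x^i\in X$ with $c(x^i)\ge v^i$. We take $x^i$ to be efficient; the program used in the efficiency test of [18, Subsection 3.4] returns such a point.

At iteration $q$, let $\beta_q$ be the least value of $f$ at the efficient points found so far. These include the points $x^i$ of all generated cones. Cones with $\mu(K)\ge\beta_q$ may be discarded. A remaining cone with the least bound $\mu_q$ is bisected, and $\mu_q=\beta_q$ if none remains. All choices are assumed measurable in $a$. Set

$$N=\inf\{q:\beta_q-\mu_q\le\varepsilon\},\qquad N_0=\inf\{q:f^*-\mu_q\le\varepsilon\}.$$

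Since $\beta_q\ge f^*$, we have $N_0\le N$. The cones with $\mu(K)<f^*-\varepsilon$ form a rooted subtree. They are never discarded, and they are bisected before all others. Hence

$$N_0=\#\{K\text{ in the scheme}:\mu(K)<f^*-\varepsilon\}. \tag{3}$$

For $z\in G$, let

$$J(z)=\{f(x):x\in X,\ c(x)\ge z\}.$$

This is a compact interval, and its length is a concave function of $z$. If the minimum in (2) is attained with $z=z_K=\sum_i\theta_iv^i\in T(K)$, then

$$\mu(K)\in J(z_K)\quad\text{and}\quad\sum_i\theta_if(x^i)\in J(z_K). \tag{4}$$

The first inclusion holds because $z_K\ge0$, and the second because $c$ is concave.

## 3. Depth functions

A *depth function* is a function on $\mathbb R^k$ of the form

$$\varphi(z)=\min_{\lambda\in\Lambda}\,(g(\lambda)-\lambda\cdot z),$$

where $\Lambda\subset\Sigma$ is nonempty and compact and $g$ is continuous. It is concave and 1-Lipschitz, and $\varphi(z+se)=\varphi(z)-s$. Define

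$$\Delta_r\varphi(z)=\max_{|w|\le r}\,\big(2\varphi(z)-\varphi(z+w)-\varphi(z-w)\big).$$

The maximand is even and convex in $w$ and vanishes at $0$. So the maximum is attained at some $re^i$, and $\Delta_{Lr}\varphi\ge L\Delta_r\varphi$ for $L\ge1$. Moreover, $\Delta_r\varphi$ is constant on lines parallel to $e$.

**PROPOSITION 1.** *Let $\varphi$ be a depth function and $B$ a cube of side $s$.*

*(i) If two affine majorants of $\varphi$ exceed it by at most $\delta$ at $z$, and their gradients have $\|\cdot\|$-distance $\alpha$, then $\Delta_r\varphi(z)\ge\alpha r-2\delta$.*

*(ii) If $|z-z'|\le r$, then $\Delta_r\varphi(z)\le\Delta_{4r}\varphi(z')$.*

*(iii) We have $\int_B\Delta_r\varphi\le kr^2s^{k-1}$ and, for $\theta,\theta'\ge0$,*
$$\operatorname{vol}\{z\in B:0\le\varphi(z)\le\theta\Delta_r\varphi(z)+\theta'\}\lesssim\theta r^2s^{k-2}+\theta's^{k-1}.$$

*(iv) Let $k\ge3$ and $\delta>0$. Let $D$ be the $\|\cdot\|$-diameter of $\Lambda$, and let $r_\delta(z)=\inf\{r:\Delta_r\varphi(z)\ge\delta\}$. Then*
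$$\int_Br_\delta^{\,1-k}\le8ks^{k-1}(D/\delta)^{k-2}.$$

*Proof.* (i) Use one majorant at $z+w$ and the other at $z-w$, and maximize over $w$.

(ii) Let $\chi\ge0$ be the difference between a supporting affine function at $z'$ and $\varphi$. For $|w|\le2r$ we have $\chi(z'+w)\le\chi(z'+w)+\chi(z'-w)\le\Delta_{2r}\varphi(z')$. Therefore

$$\Delta_r\varphi(z)\le\max_{|w|\le r}\big(\chi(z+w)+\chi(z-w)\big)\le2\Delta_{2r}\varphi(z')\le\Delta_{4r}\varphi(z').$$

(iii) On a line parallel to $e^i$, the distribution $-\varphi''$ is a nonnegative measure $\nu$. Its mass is at most the diameter $D\le1$ of $\Lambda$. The second difference with step $r$ at the point $u$ of this line equals

$$\int(r-|u-v|)_+\,d\nu(v). \tag{5}$$

Its integral over $u$ is $r^2\nu(\mathbb R)$. Summing over $i$ gives the first claim.

A line $z+\mathbb Re$ meets the set in the second claim in parameter length at most $\theta\Delta_r\varphi(z)+\theta'$. If it meets $B$, it meets the concentric cube $\tilde B$ of side $3s$ in parameter length at least $s$. So the volume is at most $s^{-1}\int_{\tilde B}(\theta\Delta_r\varphi+\theta')$, and the first claim applies.

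(iv) On a line as above with $\nu\ne0$, let $r(u)$ be the step for which (5) equals $\delta$. Then $r(u)\ge\delta/D$, and comparison of the integrands in (5) shows that $r$ is 1-Lipschitz. Hence $|u-v|<r(u)$ implies

$$r(u)-|u-v|\le r(v),\qquad r(u)\ge\max\{|u-v|,\,r(v)/2\}.$$

It follows that

$$\delta\int\frac{du}{r(u)^2}=\iint\frac{(r(u)-|u-v|)_+}{r(u)^2}\,du\,d\nu(v)\le\iint\frac{r(v)\,du\,d\nu(v)}{\max\{|u-v|,r(v)/2\}^2}\le8D.$$

Thus $\int r^{1-k}\le8(D/\delta)^{k-2}$ on each line. Since $r_\delta$ is the least of the $k$ coordinate steps, the claim follows. □

Let $H(\lambda)=\max_{x\in X}\lambda\cdot c(x)$. The depth function of $G$ is

$$d(z)=\min_{\lambda\in\Sigma}(H(\lambda)-\lambda\cdot z)=\max\{s:z+se\in G\}.$$

Thus $G=\{d\ge0\}$ and $\partial G=\{d=0\}$.

**PROPOSITION 2.** *Let $z$ be a convex combination of points $v\in\partial G$ with $|v-z|\le\rho$, and let $\delta=d(z)$. Then $\Delta_\rho d(z)\ge\delta$. Moreover, there are $\lambda,\lambda'\in\Sigma$ with*

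$$H(\lambda)-\lambda\cdot z\le2\delta,\qquad H(\lambda')-\lambda'\cdot z\le2\delta,\qquad\|\lambda-\lambda'\|\ge\delta/\rho.$$

*Proof.* Let $\lambda$ attain $d(z)$. One of the points, say $v=z+w$, has $\lambda\cdot w\le0$. Then $d(z+w)=0$ and $d(z-w)\le\delta$, which proves the first claim.

If $\delta=0$, take $\lambda'=\lambda$. Otherwise let $\lambda^1$ attain $d(v)$, and put $s=H(\lambda^1)-\lambda^1\cdot z=\lambda^1\cdot w\ge\delta$. Take $\lambda'=\lambda+(\delta/s)(\lambda^1-\lambda)$. Convexity of $H$ gives $H(\lambda')-\lambda'\cdot z\le2\delta$, and $(\lambda'-\lambda)\cdot w\ge\delta$. □

The gauge of $G$ is 1-Lipschitz because $G\supset[-1,1]^k$. Also, $1\le|v|\le5k$ on $\partial G\cap\mathbb R^k_+$. So the radial map from $\Sigma$ onto $\partial G\cap\mathbb R^k_+$ is bi-Lipschitz, with constants depending only on $k$. For a regular scheme we can therefore fix $C_0=C_0(k,\Gamma)\ge1$ such that, at level $l$, each $T(K)$ has $\ell_1$-diameter at most

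$$\rho_l=C_02^{-l/(k-1)}.$$

**PROPOSITION 3.** *Let the scheme be regular. For each of $m$ cones $K$ of level $l$, choose $z_K\in T(K)$ and put*

$$U_K=\{z_K+w+se:|w|\le\rho_l,\ |s|\le1\}.$$

*These sets lie in a cube $B$ depending only on $k$ and $\Gamma$, and their union has volume $\gtrsim m\rho_l^{k-1}$.*

*Proof.* Boundedness is clear, and each $U_K$ has volume $\gtrsim\rho_l^{k-1}$. Suppose that $U_K$ meets $U_{K'}$. Then vertices $v$ of $T(K)$ and $v'$ of $T(K')$ satisfy $v-v'=se+w$ with $|w|\le4\rho_l$. From $d(v)=d(v')=0$ we get $|s|\le4\rho_l$. So the two base simplices lie within distance $O(\rho_l)$ of each other. Simplices of level $l$ have disjoint interiors and volume $\gtrsim\rho_l^{k-1}$. Hence each $U_K$ meets only $O(1)$ others. □

## 4. Convergence of the lower bounds

For $t\in f(X)$ and $\lambda\in\Sigma$, put

$$h(\lambda,t)=\max\{\lambda\cdot b(x):x\in X,\ f(x)=t\}.$$

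This function is continuous in $\lambda$, concave in $t$, and independent of $a$. Furthermore,

$$H(\lambda)=\max_t\,(h(\lambda,t)+t\,\lambda\cdot a). \tag{6}$$

In this section, $\eta=\varepsilon/2$ and $t_j=j\eta$. For each of the at most $4/\varepsilon$ integers $j$ with $t_j,t_{j+1}\in f(X)$, define

$$s_j(\lambda,a)=\frac{h(\lambda,t_{j+1})-h(\lambda,t_j)}{\eta}+\lambda\cdot a,\qquad\psi_j(a)=\min_{\lambda\in\Sigma}s_j(\lambda,a).$$

Up to the reflection $a\mapsto-a$, each $\psi_j$ is a depth function. The next proposition bounds $N_0$ through the behaviour of one of these functions near $a$.

**PROPOSITION 4.** *Let $k\ge3$, let the scheme be regular, and fix $a$ with $N_0>0$. Choose $j$ with $t_{j+1}\le f^*<t_{j+2}$. Then $\psi=\psi_j(a)$ is defined and nonnegative. If $\psi>0$, then*

$$N_0\lesssim\sum_{m\ge1}\Big(\frac{D_m}{2^m\eta\psi}\Big)^{k-2},$$

*where $D_m$ is the $\|\cdot\|$-diameter of $\Lambda_m=\{\lambda\in\Sigma:s_j(\lambda,a)\le2^m\psi\}$.*

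*Proof.* Let $K$ be any cone counted in (3). Then $\mu(K)<f^*-\varepsilon<t_j$, while $f(x^i)\ge f^*\ge t_{j+1}$ for all $i$. By (4), both $t_j$ and $t_{j+1}$ lie in $J(z_K)\subset f(X)$.

For each $\lambda\in\Sigma$, the function $\lambda\cdot c$ has an efficient maximizer. So the concave function of $t$ in (6) has a maximizer $t\ge t_{j+1}$, and hence $s_j(\lambda,a)\ge0$. The same function is at least $\lambda\cdot z_K$ at $t_j$ and at most $H(\lambda)$ at $t_{j+1}$. Thus

$$0\le\eta\,s_j(\lambda,a)\le H(\lambda)-\lambda\cdot z_K\qquad(\lambda\in\Sigma). \tag{7}$$

In particular, $d(z_K)\ge\eta\psi\ge0$.

Now let $\psi>0$ and put $\delta_m=2^m\eta\psi$. Assign $K$ to the class $m\ge1$ for which $\delta_m/2<2d(z_K)\le\delta_m$. For this class we use the depth function

$$d_m(z)=\min_{\lambda\in\Lambda_m}(H(\lambda)-\lambda\cdot z)\ \ge\ d(z).$$

Let $K$ have class $m$ and level $l$. By (7), the two weights given by Proposition 2 at $z_K$ lie in $\Lambda_m$. They define affine majorants of $d_m$ that exceed it by at most $\delta_m$ at $z_K$, and their distance is at least $\delta_m/(4\rho_l)$. Proposition 1(i) gives $\Delta_{12\rho_l}d_m(z_K)\ge\delta_m$. By Proposition 1(ii), the function $r_{\delta_m}$ belonging to $d_m$ is then at most $48\rho_l$ on $U_K$.

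By Propositions 3 and 1(iv), the number of cones of class $m$, on all levels together, is

$$\lesssim\sum_l\rho_l^{1-k}\operatorname{vol}\{z\in B:r_{\delta_m}(z)\le48\rho_l\}\lesssim\int_Br_{\delta_m}^{1-k}\lesssim(D_m/\delta_m)^{k-2}.\qquad\square$$

**PROPOSITION 5.** *Let $k\ge3$ and let the scheme be regular. For every instance and every $\tau\ge1$,*

$$\mathbb P(N_0>\tau)\lesssim\sigma^{-2}\varepsilon^{-3}\tau^{-2/(k-2)}.$$

*In particular, $\mathbb EN_0\lesssim\sigma^{-1}\varepsilon^{-3/2}$ for $k=3$.*

*Proof.* Fix $r>0$ and put $r_m=2^{m/4}r$. By Proposition 1(iii), the event

$$0\le\psi_j(a)\le2^{-m}\Delta_{r_m}\psi_j(a) \tag{8}$$

has probability $\lesssim2^{-m/2}r^2/\sigma^2$. The union of these events over all $j$ and all $m\ge1$ has probability $\lesssim r^2/(\sigma^2\varepsilon)$.

Suppose that none of them occurs and that $N_0>0$. In the notation of Proposition 4, we then have $\psi>0$, and Proposition 1(i) yields

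$$D_mr_m-2\cdot2^m\psi\le\Delta_{r_m}\psi_j(a)<2^m\psi.$$

So $D_m/(2^m\eta\psi)<3/(\eta r_m)$ for all $m$. Proposition 4 gives $N_0\le C(\varepsilon r)^{2-k}$ with $C=C(k,\Gamma)$. Choose $r$ so that this bound equals $\tau$. Integrating the resulting tail gives the statement for $k=3$. □

## 5. Termination of the algorithm

In order to stop, the algorithm must also find a good efficient point. Throughout this section the scheme is regular.

Call a cone $K$ *wide* if $J(z_K)$ has length greater than $\varepsilon$ for some $z_K\in T(K)$. Let $n_l$ be the number of wide cones of level $l$. A cone bisected before termination satisfies $\mu(K)<f(x^i)-\varepsilon$ for all $i$, so it is wide by (4).

We use the closed convex set

$$Y=\{(y,t):y\le b(x),\ t=f(x)\text{ for some }x\in X\}$$

and the depth functions of its slices,

$$\varphi_t(y)=\min_{\lambda\in\Sigma}(h(\lambda,t)-\lambda\cdot y)=\max\{s:(y+se,t)\in Y\}.$$

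Neither depends on $a$, and $\varphi_t(y)$ is jointly concave on $\mathbb R^k\times f(X)$. By the definitions,

$$\varphi_t(z-ta)\le d(z),\qquad t\in J(z)\iff\varphi_t(z-ta)\ge0. \tag{9}$$

### 5.1. THE NUMBER OF WIDE CONES

**PROPOSITION 6.** *With $\rho=\rho_l$,*

$$\mathbb En_l\lesssim\frac{\rho^{3-k}}{\sigma\varepsilon^2}\,\min\Big\{1,\frac{\rho}{\sigma\varepsilon}\Big\}.$$

*Proof.* Put $\eta=\varepsilon/8$ and $r=12k\rho$. Call $(y,t)$ *flat* if $t\pm\eta\in f(X)$ and, for both signs,

$$\varphi_{t\pm\eta}(y\mp\eta a)\ge\varphi_t(y)-\Delta_r\varphi_t(y). \tag{10}$$

This property is unchanged when $y$ moves parallel to $e$. We show that wide cones produce many flat points, and that a given point is rarely flat.

Let $K$ be wide and of level $l$, and let $z=z_K+w+se\in U_K$. Let $v$ be the point of $\partial G$ on the line $z_K+2w+\mathbb Re$. Since $|d(z_K+2w)|\le3\rho$, we have $|v-z_K|\le(2+3k)\rho$. The point $z'=(z_K+v)/2$ lies on $z+\mathbb Re$ and is a convex combination of points of $\partial G$ within distance $3k\rho$ of it. With $\delta=d(z')$, Proposition 2 gives $\Delta_rd(z')\ge4\delta$.

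By concavity, $J(z')$ has length at least $\varepsilon/2$. So the numbers $t$ with $t\pm\eta\in J(z')$ fill an interval of length at least $\varepsilon/4$. For such $t$ and $y=z'-ta$, relation (9) gives

$$0\le\varphi_t(y)\le\delta,\qquad\varphi_{t\pm\eta}(y\mp\eta a)\ge0,\qquad\Delta_r\varphi_t(y)\ge\Delta_rd(z')-2\delta\ge\delta.$$

Hence $(z'-ta,t)$ is flat, and so is $(z-ta,t)$. The map $(z,t)\mapsto(z-ta,t)$ preserves volume. With $B'=B+[-1,1]^k$, Proposition 3 therefore gives

$$\varepsilon\rho^{k-1}n_l\lesssim\operatorname{vol}\{(y,t)\text{ flat}:y\in B'\}. \tag{11}$$

Now fix $(y,t)$ with $t\pm\eta\in f(X)$, and write $\Delta=\Delta_r\varphi_t(y)$. Let $(-\lambda,\gamma)$, with $\lambda\in\Sigma$, be a supergradient of $\varphi$ at $(y,t)$. Then (10) implies

$$|\lambda\cdot a+\gamma|\le\Delta/\eta. \tag{12}$$

Some component of $\lambda$ is at least $1/k$, so (12) has probability $\lesssim\Delta/(\sigma\varepsilon)$.

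If $\Delta>0$, there is $w$ with $|w|\le r$ and $\varphi_t(y+w)\le\varphi_t(y)-\lambda\cdot w-\Delta/2$. Let $(-\lambda',\gamma')$ be a supergradient at $(y+w,t)$, and put $\alpha=\|\lambda'-\lambda\|$. At $(y,t)$, the corresponding affine majorant exceeds $\varphi$ by an amount between $0$ and $\alpha r-\Delta/2$. Thus $\Delta\le2\alpha r$, and (10) also implies

$$|\lambda'\cdot a+\gamma'|\le3\alpha r/\eta. \tag{13}$$

Since $\sum_j(\lambda_i'\lambda_j-\lambda_i\lambda_j')=\lambda_i'-\lambda_i$, some $2\times2$ minor of $(\lambda,\lambda')$ has modulus at least $\alpha/k$. Condition on the other $k-2$ coordinates of $a$. Then (12) and (13) hold together with probability $\lesssim\Delta r/(\sigma\varepsilon)^2$. In all cases,

$$\mathbb P((y,t)\text{ is flat})\lesssim\frac{\Delta_r\varphi_t(y)}{\sigma\varepsilon}\min\Big\{1,\frac\rho{\sigma\varepsilon}\Big\}.$$

Take expectations in (11) and apply Proposition 1(iii) to each slice. □

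### 5.2. THE DEPTH OF THE TREE

The following argument adapts the use of Macbeath regions [10] by Ewald, Larman and Rogers [7].

**PROPOSITION 7.** *We have $\mathbb P(n_l>0)\lesssim\rho_l^2\,\sigma^{-k}\varepsilon^{-k-1}$.*

*Proof.* For $p\in\operatorname{int}Y$, let $M(p)=(Y-p)\cap(p-Y)$. Since $Y\subset\{y\le4e,\ |t|\le1\}$, this is a convex body, and it stays bounded when $p$ does. If $p'=p+m/2$ with $m\in M(p)$, then convexity gives

$$p=\tfrac23p'+\tfrac13(p-m),\qquad\tfrac12M(p)\subset M(p')\subset\tfrac32M(p). \tag{14}$$

Let $\rho=\rho_l$ and let $K$ be a wide cone of level $l$. Let $t$ be the midpoint of $J(z_K)$, and put $p=(y,t)=(z_K-\rho^2e-ta,\,t)$. Then $p\in\operatorname{int}Y$ and $\frac\varepsilon2(-a,1)\in M(p)$.

By Proposition 2, $\Delta_{2\rho}d(z_K)\ge2d(z_K)$. So $d(z_K+w)+d(z_K-w)\le0$ for some $|w|\le2\rho$, and (9) gives $\varphi_t(y+w)+\varphi_t(y-w)\le2\rho^2$. For $p'=(y',t')\in p+\frac12M(p)$, the identity in (14), concavity, and $\varphi\ge0$ on $Y$ yield

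$$\varphi_{t'}(y'+\tfrac32w)+\varphi_{t'}(y'-\tfrac32w)\le3\rho^2.$$

Hence, for a cube $B''$ depending only on $k$ and $\Gamma$, the body $p+\frac12M(p)$ lies in

$$R=\{(y',t')\in\operatorname{int}Y:y'\in B'',\ 2\varphi_{t'}(y')\le\Delta_{3\rho}\varphi_{t'}(y')+3\rho^2\}.$$

The set $R$ does not depend on $a$, and $\operatorname{vol}R\lesssim\rho^2$ by Proposition 1(iii). Consider

$$I(a)=\int_R\frac{\mathbf 1\big[\frac\varepsilon4(-a,1)\in M(p')\big]}{\operatorname{vol}M(p')}\,dp'.$$

By (14), $n_l>0$ implies $I(a)\ge3^{-k-1}$.

For fixed $p'$, let $A\subset\mathbb R^k$ be the set of $a$ for which the indicator equals one. Then $M(p')$ contains a pyramid with apex $0$ and volume $(\varepsilon/4)^{k+1}\operatorname{vol}(A)/(k+1)$. Thus $\mathbb EI\lesssim\sigma^{-k}\varepsilon^{-k-1}\operatorname{vol}R$, and Markov's inequality completes the proof. □

**PROPOSITION 8.** *For a regular scheme and any instance, $N$ is almost surely finite. Moreover, for $\tau\ge1$,*

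$$\begin{aligned}
\mathbb EN&\lesssim\sigma^{-1/2}\varepsilon^{-1}&&(k=2),\\
\mathbb EN&\lesssim\sigma^{-1}\varepsilon^{-2}\log(2/\sigma)&&(k=3),\\
\mathbb P(N>\tau)&\lesssim\sigma^{-4}\varepsilon^{-5}\,\tau^{-1}\log(2\tau)&&(k=4),\\
\mathbb P(N>\tau)&\lesssim\sigma^{-k}\varepsilon^{-k-1}\,\tau^{-2/(k-2)}&&(k\ge5).
\end{aligned}$$

*Proof.* If $n_l=0$, no cone of level $l$ is bisected before termination, so $N\le\sum_{i<l}n_i$. Proposition 7 now gives almost sure finiteness.

For $k\le3$ we bound $\sum_l\mathbb En_l$. If $\rho_l\ge\varepsilon\sqrt\sigma$, use $n_l\le2^l\lesssim\rho_l^{1-k}$. Otherwise use Proposition 6. All resulting sums are geometric, except that for $k=3$ each of the $O(\log(2/\sigma))$ levels with $\sigma\varepsilon\le\rho_l<\varepsilon\sqrt\sigma$ contributes $O(\sigma^{-1}\varepsilon^{-2})$.

For $k\ge4$, let $l$ be the first level with $\rho_l\le\tau^{-1/(k-2)}$. By Propositions 6 and 7 and Markov's inequality,

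$$\mathbb P(N>\tau)\lesssim\frac{\rho_l^2}{\sigma^k\varepsilon^{k+1}}+\frac1{\tau\sigma^2\varepsilon^3}\sum_{i<l}\rho_i^{4-k}.$$

The last sum is $O(\log(2\tau))$ for $k=4$ and $O(\rho_l^{4-k})$ for $k\ge5$. □

## 6. The case of linear problems

In this section $k\ge3$, the scheme is only assumed exhaustive, and $\sigma,\varepsilon$ are sufficiently small in terms of $k$. The idea of the construction is that two simultaneous near-ties put points with a low value of $f$ just below a $(k-2)$-dimensional ridge of $\partial G$. The algorithm then has to refine along a large part of that ridge.

### 6.1. THE INSTANCES

Put $\eta=2\varepsilon$, $t_j=j\eta$, $\alpha=\sqrt\eta$, and $\alpha_i=i\alpha$ for the integers $0\le i\le1/(4\alpha)$. Let $\pi$ be the convex piecewise linear function with $\pi(0)=0$ and slope $t_j$ on $[t_j,t_{j+1}]$ for $j\ge0$.

The instance has two parameters, $m\in\{1,\dots,k-1\}$ and $\xi\in[-\frac14,\frac14]$. With $u=e^m-e^k$, let $X\subset\mathbb R^{k+1}$ be the polytope of all $(y,t)$ with

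$$0\le t\le1,\qquad\|y\|\le\tfrac12+\sigma t,\qquad(e+\alpha_iu)\cdot y\le\sigma\big(\tfrac12\alpha_i^2t-\pi(t)\big)\ \text{ for all }i. \tag{15}$$

Set $b(y,t)=y+3e+\xi u$, $f(y,t)=t$ and $Q=[-\sigma/2,\sigma/2]^k$. This is a linear instance.

On $X$ we have $(e+\alpha_iu)\cdot c(y,t)\le H_i(t)$, where

$$H_i(t)=\sigma\big(\tfrac12\alpha_i^2t-\pi(t)\big)+(e+\alpha_iu)\cdot(ta+3e+\xi u).$$

The slope of $H_i$ on $[t_j,t_{j+1}]$ is

$$s_{ij}=e\cdot a+\alpha_i\,u\cdot a+\tfrac12\sigma\alpha_i^2-\sigma t_j.$$

Let $0<\theta\le\frac12$ and $\kappa=\theta\sigma\eta$. For $i,j\ge0$ with $\alpha_i,t_j\le\frac18$, consider the event

$$A_{ij}:\qquad0<s_{ij}\le\kappa,\quad0<s_{i+1,j}\le\kappa.$$

The second differences of $s_{ij}$ in $i$ equal $\sigma\eta\ge2\kappa$. So on $A_{ij}$ we have $s_{i'j}>\kappa$ for all $i'\notin\{i,i+1\}$. Since also $s_{i,j+1}=s_{ij}-\sigma\eta$, the events are pairwise disjoint.

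In the coordinates $(e\cdot a,u\cdot a)$, the event $A_{ij}$ is a parallelogram of area $\kappa^2/\alpha$. On it,

$$|u\cdot a|\le\sigma(\alpha_i+\tfrac32\alpha)\le\sigma/4,\qquad|e\cdot a|\le\kappa+\tfrac\sigma{32}+\tfrac\sigma{128}+\tfrac\sigma8\le\sigma/4.$$

On this square the density of $(e\cdot a,u\cdot a)$ has exact order $\sigma^{-2}$, as one sees by conditioning on the coordinates other than $a_m$ and $a_k$. The number of events has order $\eta^{-3/2}$. Their union $A(\theta)$ therefore satisfies

$$\mathbb P(A(\theta))\asymp\theta^2. \tag{16}$$

Let $\Sigma'=\{s\in\Sigma:|s-e/k|\le1/(50k)\}$ and $\omega=8\kappa\eta/\alpha=8\theta\sigma\eta^{3/2}$.

**PROPOSITION 9.** *Let $a\in A(\theta)$. There are numbers $\chi=3k+O(\sigma)$ and $\chi'=O(\sigma)$, independent of $\xi$, such that $\zeta=(2\xi+\chi')/\chi$ has the following property. If a simplex $S\subset\Sigma'$ of the scheme has vertices $s,s'$ with*

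$$u\cdot s\ge\zeta+\omega,\qquad u\cdot s'\le\zeta-\omega, \tag{17}$$

*then $\mu(K(S))<f^*-\varepsilon$.*

*Proof.* Let $a\in A_{ij}$. All slopes $s_{i'j'}$ with $j'\le j$ are positive. Hence, at a point of $X$ with $t<t_{j+1}$, the direction $(\delta e-a,1)$ is feasible for small $\delta>0$. It increases every criterion, so $f^*\ge t_{j+1}$.

For $\iota\in\{i,i+1\}$, the concave function $H_\iota$ is largest at $t_{j+1}$, and the vector $e+\alpha_\iota u$ is positive. Thus

$$(e+\alpha_\iota u)\cdot z\le H_\iota(t_j)+\kappa\eta\qquad(z\in G). \tag{18}$$

Let $L$ be the affine subspace on which $(e+\alpha_\iota u)\cdot z=H_\iota(t_j)$ for both $\iota$. Solving these two equations gives

$$L=\{z:e\cdot z=\chi,\ u\cdot z=2\xi+\chi'\},$$

where $\chi'=t_j(s_{i+1,j}-s_{ij})/\alpha=O(\sigma)$ and $\chi=3k+O(\sigma)$ do not depend on $\xi$.

Every $z\in L\cap\chi\Sigma'$ is the outcome of a feasible point with $f=t_j$. Indeed, $\|z-3e\|\le\frac18$, so $y=z-3e-\xi u-t_ja$ has $\|y\|\le\frac12$. At $(y,t_j)$, the slack in the last group of constraints (15) is a convex function of the index. It vanishes at $i$ and $i+1$, and so it is nonnegative at all other indices.

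Put $\ell(z)=u\cdot z-\zeta\,e\cdot z$ and $\gamma_\iota=\alpha_\iota/(1+\alpha_\iota\zeta)$. Since $|\zeta|\le1$ and $\alpha_\iota\le\frac14$, we have $\gamma_{i+1}-\gamma_i\ge\alpha/2$. Dividing (18) by $1+\alpha_\iota\zeta$ gives $e\cdot z-\chi+\gamma_\iota\ell(z)\le2\kappa\eta$. With $\bar\gamma=(\gamma_i+\gamma_{i+1})/2$, it follows that

$$e\cdot z-\chi+\bar\gamma\,\ell(z)\le2\kappa\eta-\tfrac\alpha4|\ell(z)|\qquad(z\in G). \tag{19}$$

Let $v,v'\in\partial G$ lie on the rays through $s,s'$. Since $|v|,|v'|\ge1$, condition (17) gives $\ell(v)\ge\omega$ and $\ell(v')\le-\omega$. So the affine function on the left of (19) is nonpositive at $v$ and $v'$. Consequently, the point $z\in[v,v']$ with $\ell(z)=0$ has $e\cdot z\le\chi$.

The multiple $(\chi/e\cdot z)z$ lies in $L\cap\chi\Sigma'$ and is admissible in (2). Hence $\mu(K(S))\le t_j\le f^*-2\varepsilon$. □

### 6.2. THE LOWER BOUND

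**PROPOSITION 10.** *For each $k\ge3$ there is $\gamma>0$ such that the following hold for every exhaustive scheme and all $\sigma,\varepsilon\in(0,\gamma]$.*

*(i) For each $\tau\ge1$, some linear instance in $\mathbb R^{k+1}$ satisfies*
$$\mathbb P(N_0>\tau)\ge\gamma\min\{1,\sigma^{-2}\varepsilon^{-3}\tau^{-2/(k-2)}\}.$$

*(ii) Some linear instance in $\mathbb R^{k+1}$ satisfies*
$$\limsup_{\tau\to\infty}\tau^{2/(k-2)}\,\mathbb P(N_0>\tau)\ge\gamma\,\sigma^{-2}\varepsilon^{-3}.$$
*For this instance, $\mathbb EN^2=\infty$ if $k=3$, and $\mathbb EN=\infty$ if $k\ge4$.*

*Proof.* Fix $\theta$ and put $\rho=16k\omega$. By exhaustiveness and König's lemma, the maximal simplices of the scheme with $\ell_1$-diameter at most $\rho$ form a finite partition of $\Sigma$. A simplex is contained in a homothetic copy, with ratio two, of either of its halves. So every member of this partition has diameter greater than $\rho/2$.

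If $e\cdot w=0$, then $|w|\le2k\max_{m<k}|w_m-w_k|$. Hence on each member, for some $m$, the function $s\mapsto u\cdot s$ has a range of length at least $4\omega$. The members contained in $\Sigma'$ have total volume $\gtrsim1$, because $\rho$ is small. So there is one $m$ that serves a family $\mathcal F$ of them with total volume $\gtrsim1$.

Shrink each $S\in\mathcal F$ by the factor $\frac12$ about a point where $u\cdot s$ takes the middle value of its range on $S$. If the hyperplane $u\cdot s=\zeta$ meets the shrunken copy, then $S$ satisfies (17).

Let $V(\zeta)$ be the $(k-2)$-dimensional volume of the section of all these copies by this hyperplane. Then $V\lesssim1$, $\int V\gtrsim1$, and $V$ vanishes for $|\zeta|>1/(50k)$. Therefore $V\gtrsim1$ on a set of measure $\gtrsim1$. Each copy contributes $O(\rho^{k-2})$ to $V$. For $\zeta$ in this set, $\gtrsim\rho^{2-k}$ simplices thus satisfy (17).

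Now choose $(m,\xi)$ uniformly and independently of $a$. For fixed $m$ and $a\in A(\theta)$, the number $\zeta$ of Proposition 9 is uniformly distributed on a subinterval of $[-1,1]$ containing $[-1/(50k),1/(50k)]$. By (3), (16) and Proposition 9, there are $\gamma_1,\gamma_2>0$, depending only on $k$, such that

$$F_\theta(m,\xi)=\theta^{-2}\,\mathbb P\big(a\in A(\theta),\ N_0>\gamma_1(\theta\sigma\varepsilon^{3/2})^{2-k}\big)$$

has mean at least $\gamma_2$ over $(m,\xi)$.

For (i), take $\theta=\min\{\frac12,\ \sigma^{-1}\varepsilon^{-3/2}(\gamma_1/\tau)^{1/(k-2)}\}$ and a pair $(m,\xi)$ with $F_\theta(m,\xi)\ge\gamma_2$.

For (ii), note that the instances do not depend on $\theta$, and that the functions $F_\theta$ are uniformly bounded by (16). Fatou's lemma, applied along a sequence $\theta\to0$, gives a pair $(m,\xi)$ with $\limsup F_\theta(m,\xi)\ge\gamma_2$. This is the stated inequality.

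Finally, a finite moment of $N_0$ of order $2/(k-2)$ would force the upper limit in (ii) to vanish. Since $N\ge N_0$, the last assertion follows. □

Propositions 5 and 10(i) together prove (1). Propositions 8 and 10(ii) show that, for a regular scheme and small $\sigma,\varepsilon$, the mean of $N$ is finite on all instances if and only if $k\le3$.

**REMARK 1.** The cones counted in (3) must be bisected whatever selection rule and upper bounds are used. So Proposition 10 remains valid even if an optimal solution is supplied at the start.

**REMARK 2.** The exact dependence on $\sigma$ and $\varepsilon$ is established for $N_0$. For $N$ we have determined the threshold in $k$ and, for $k\ge4$, the tail exponent, but we do not claim that the other factors in Proposition 8 are sharp. Partitions adapted to the data, such as the biobjective rule of [18, Section 4], are not covered by our results.

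## References

1. Ararat, Ç., Ulus, F. and Umer, M. (2024), Convergence analysis of a norm minimization-based convex vector optimization algorithm, *SIAM Journal on Optimization* 34: 2700–2728.
2. Beier, R. and Vöcking, B. (2006), Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing* 35: 855–881.
3. Benson, H.P. (1984), Optimization over the efficient set, *Journal of Mathematical Analysis and Applications* 98: 562–580.
4. Daskalakis, C., Diakonikolas, I. and Yannakakis, M., How good is the Chord algorithm?, arXiv:1309.7084.
5. Dey, S.S., Dubey, Y. and Molinaro, M., Branch-and-bound solves random binary IPs in polytime, arXiv:2007.15192.
6. Dey, S.S., Dubey, Y. and Molinaro, M., Lower bounds on the size of general branch-and-bound trees, arXiv:2103.09807.
7. Ewald, G., Larman, D.G. and Rogers, C.A. (1970), The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* 17: 1–20.
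8. Gomes, C.P., Selman, B., Crato, N. and Kautz, H. (2000), Heavy-tailed phenomena in satisfiability and constraint satisfaction problems, *Journal of Automated Reasoning* 24: 67–100.
9. Horst, R. and Thoai, N.V. (1999), Maximizing a concave function over the efficient or weakly-efficient set, *European Journal of Operational Research* 117: 239–252.
10. Macbeath, A.M. (1952), A theorem on non-homogeneous lattices, *Annals of Mathematics* 56: 269–293.
11. Maubach, J.M. (1995), Local bisection refinement for $n$-simplicial grids generated by reflection, *SIAM Journal on Scientific Computing* 16: 210–227.
12. Philip, J. (1972), Algorithms for the vector maximization problem, *Mathematical Programming* 2: 207–229.
13. Röglin, H. and Teng, S.-H. (2009), Smoothed analysis of multiobjective optimization, *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*, 681–690.
14. Rosenberg, I.G. and Stenger, F. (1975), A lower bound on the angles of triangles constructed by bisecting the longest side, *Mathematics of Computation* 29: 390–395.
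15. Rote, G. (1992), The convergence rate of the sandwich algorithm for approximating convex functions, *Computing* 48: 337–361.
16. Spielman, D.A. and Teng, S.-H. (2004), Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *Journal of the ACM* 51: 385–463.
17. Sugishita, N. and Carvalho, M., Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.
18. Thoai, N.V. (2000), Conical algorithm in global optimization for optimizing over efficient sets, *Journal of Global Optimization* 18: 321–336.
19. Thoai, N.V. and Tuy, H. (1980), Convergent algorithms for minimizing a concave function, *Mathematics of Operations Research* 5: 556–566.
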